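\documentclass[journal,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm,bbm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}[1]{\Pr\left\{#1\right\}}
\newcommand{\I}[1]{\mathbbm{1}\left(#1\right)}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pcl}{\mathcal{P}_{\mathrm{cl}}}
\newcommand{\Peq}{\mathcal{P}^{\mathrm{eq}}}
\newcommand{\Pdyn}{\mathcal{P}^{\mathrm{dyn}}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\closeremark}{\hfill$\triangle$}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{When Is Clustering the Least Robust Storage Design?}
\author{Claude}
\date{Autonomous unpublished manuscript}
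\maketitle

\begin{abstract}
A balanced storage design puts each object on $d$ nodes and equally many objects on each node. Its robustness is the probability that random object demands can be split over the replicas with no node loaded above a threshold $m$. We ask which of all balanced designs is the least robust.
For i.i.d.\ demands with a log-concave \emph{distribution function}, we prove that no design is less robust than \emph{clustering}, in which groups of $d$ nodes mirror each other. This class contains the exponential, the lognormal and every Pareto distribution. A policy that splits each demand before seeing the next one already achieves the bound. For fixed non-degenerate parameters, the gain over clustering is exponential in the number of objects stored outside clusters.
We prove the same bound and the same kind of gain for i.i.d.\ Poisson demands that are known in advance, when $m$ is an integer.
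On-off demands of size $\lambda\in(m,md]$ can reverse the order. With as many objects as nodes, clustering is the most robust design for all system sizes and activity probabilities exactly when $\lambda>m(d-1/2)$.
We obtain the two opposite orders by connecting load balancing to the reverse and the forward \emph{Brascamp--Lieb inequality}.
\end{abstract}

\section{Introduction}
\label{sec:intro}
\noindent
\textbf{Motivation:}\space
Once the replication factor of a storage system is fixed, it remains to decide which objects share a node. The simplest choice is to divide the nodes into groups and mirror the same objects within each group. This is the clustering design. It is easy to manage, and it keeps small the number of node sets whose joint failure loses data \cite{Copysets}.

Akta\c{s} and Soljanin \cite{AS23} compared clustering with cyclic, random and block designs in terms of \emph{robustness}, the probability that random demands can be served without overloading any node. In their simulations clustering came last under exponential and Pareto demands. It came first under on-off demands in which an active object nearly fills all of its nodes. They attributed the reversal to skew in the demands.

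Thus one design sits at an end of the ranking in both regimes, but the ranking has only four entries. Is clustering extremal among \emph{all} balanced designs? If so, which property of the demands decides the end that it occupies? We answer the first question for a large class of demands and find that the weight of the tail is not the deciding property. Clustering is the least robust design even under Pareto demands with infinite mean.

\vspace{1ex}
\noindent
\textbf{Prior and Related work}:\space
We use the model of \cite{AS23}, which follows an earlier model with fixed total demand \cite{AFSW21}. The robustness of clustering is computed exactly in \cite{AS23}, and that of cyclic and block designs is bounded from below by scan statistics. These lower bounds never exceed the value for clustering (see Remark~\ref{rem:scan}), so they cannot establish the order seen in the simulations.

The same bipartite model is studied under the name of process flexibility \cite{JG95}, usually with expected served demand as the metric. For that metric, the long chain is the best $2$-regular design \cite{SW12}. Random regular designs are asymptotically optimal in the degree needed for a given loss under bounded demands \cite{LNWX26}. It is easy to see that clustering is the worst balanced design for expected served demand: split each demand equally and use linearity of expectation. For robustness, equal splitting gives an inequality in the wrong direction (Lemma~\ref{lm:equal}).

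With Poisson demands and an integer threshold, the model describes hashing with multiple choices. Overlapping blocks can give higher load thresholds in cuckoo hashing than aligned ones \cite{Walzer}. That is an asymptotic comparison of two particular random constructions, whereas ours covers every balanced design of every finite size. In this respect our results are closer to the theorems in which disjoint complete bipartite graphs are extremal among regular graphs \cite{Bregman,Zhao17}.

Our tools have the following sources. The capacity region is a Minkowski average of simplices that lie in coordinate subspaces. Once this is noticed, our basic bound for demands with log-concave densities is an instance of Barthe's reverse Brascamp--Lieb inequality \cite{Barthe98}. We follow his transport argument, using Knothe's triangular maps \cite{Knothe57} and averaging them geometrically. Geometric averaging is standard for unconditional sets \cite{BL95,LMNZ17}. For Poisson demands we adapt the Poisson--exponential duality of D\"utting, Feldman and Molina \cite{DFM26}. For on-off demands we use Finner's form of the forward Brascamp--Lieb inequality \cite{Finner92} and a bound of Cutler and Radcliffe on independent sets \cite{CR14}.

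\vspace{1ex}
\noindent
\textbf{Contributions and Organization}:\space
For independent demands with log-concave distribution functions, we bound the robustness of any $d$-choice allocation from below by a product with one factor per node. We also give a dynamic policy that achieves the bound (Theorem~\ref{thm:product}). For i.i.d.\ demands in this class, it follows that clustering is a least robust balanced design. Outside degenerate cases it is the only one, and we find the order of the logarithmic gain of every other design (Theorem~\ref{thm:least}). The complete design, when it exists, is a most robust one (Theorem~\ref{thm:most}).

Poisson demands lie outside this class. For integer thresholds we prove the same results on clustering by moving the randomness from the objects to the nodes (Theorem~\ref{thm:poisson}). Finally, for on-off demands and as many objects as nodes, we find the exact demand size above which clustering is always the most robust design (Theorem~\ref{thm:onoff}). Table~\ref{table:summary} collects the comparisons.

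Sec.~\ref{sec:model} gives the model and Sec.~\ref{sec:perf} the performance metrics. Sec.~\ref{sec:replication} presents the transport construction and the results. Sec.~\ref{sec:conclusions} lists what remains open.

\begin{table*}[t]
\caption{Extremal designs among all balanced $d$-choice allocations with i.i.d.\ demands and threshold $m$. Each entry applies when the named design exists for the given parameters.}
\label{table:summary}
\centering
\begin{tabular}{llll}
\toprule
Object demands & Least robust & Most robust & Result\\
\midrule
Log-concave distribution function & Clustering & Complete design & Theorems~\ref{thm:least}, \ref{thm:most}\\
Poisson, with $m$ an integer & Clustering & Not determined & Theorem~\ref{thm:poisson}\\
$\lambda\times\mathrm{Bernoulli}(p)$, $m(d-1/2)<\lambda\le md$, $k=n$ & Disjoint block designs & Clustering & Theorem~\ref{thm:onoff}\\
\bottomrule
\end{tabular}
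\end{table*}

\section{System Model}
\label{sec:model}

\subsection{Storage and Access Model}
There are $k$ objects and $n$ nodes. Object $i$ is stored on the set of nodes $C_i$, and node $j$ stores the set of objects $N_j$. For a set of objects $I$, let $C(I)=\bigcup_{i\in I}C_i$ and $\spn(I)=|C(I)|$. The demand $\rho_i\ge0$ for object $i$ may be split in any way over $C_i$. The load of a node is the sum of the parts sent to it. We require every load to be at most a threshold $m>0$. Theorem~\ref{thm:product} also allows a separate threshold $m_j>0$ for each node.

\begin{definition}
An allocation is \underline{$d$-choice} if $|C_i|=d$ for all $i$. It is \underline{balanced} if also $|N_j|=b$ for all $j$, so that $kd=nb$. In a balanced allocation, a \underline{cluster} consists of $d$ nodes that store the same $b$ objects. We write $k^*$ for the number of objects that are not stored in a cluster.
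\end{definition}

The main case in \cite{AS23} is $k=n$ and $b=d$. We refer to three balanced designs by name.
\begin{itemize}
\item The \emph{clustering design} has $k^*=0$. It exists when $d\mid n$.
\item A \emph{block design} has $k=n=d^2-d+1$, and any two objects share exactly one node.
\item The \emph{complete design} stores each $b$-subset of the objects on equally many nodes. It exists when $\binom kb\mid n$.
\end{itemize}

\subsection{Offered Load Model}
\label{subsec:load}
The demands are independent. Except in Theorem~\ref{thm:product}, they have a common distribution function $F$.

\begin{definition}
A distribution function $F$ is \underline{log-concave} if
\[
F(\theta x+(1-\theta)y)\ge F(x)^\theta F(y)^{1-\theta}
\]
for all $x,y\in\R$ and $\theta\in(0,1)$.
\end{definition}

Every distribution with a log-concave density has this property \cite{BB05}, but the class is much larger. Let $a_-$ and $a_+\le\infty$ be the endpoints of the support. It is enough that $F$ be concave on $[a_-,\infty)$. Hence the class contains every non-increasing density, with or without an added atom at $a_-$, and in particular every Pareto distribution. It also contains the lognormal distributions, because an increasing concave function of $\log x$ is concave.

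A log-concave $F$ is strictly increasing on $(a_-,a_+)$. Indeed, if the concave non-decreasing function $\log F$ is constant on an interval, then it stays constant to the right of that interval, and so it equals $0$ there. Non-constant Poisson and on-off demands are therefore outside the class.

\subsection{Note on the Proofs and the Notation}
Proofs of the lemmas and theorems are in the Appendix. We write $[k]=\{1,\dots,k\}$, $x(I)=\sum_{i\in I}x_i$ and $x^+=\max(x,0)$. The distribution function of a sum of $u$ demands is $F_u$. Logarithms are natural.

\section{Storage Service Performance}
\label{sec:perf}

\subsection{Data Access Performance}
\begin{definition}[\cite{AS23}]
The \underline{robustness} $\cP$ of an allocation is the probability that some splitting of the demands meets the threshold at every node.
\end{definition}

By the max-flow min-cut theorem (see also \cite[Lemma~1]{AS23}),
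\begin{equation}
\cP=\Prob{\rho(I)\le m\cdot\spn(I)\ \text{ for all } I\subseteq[k]}.
\label{eq:hall}
\end{equation}
This is the \emph{static} setting, in which all demands are known before any is split. In the \emph{dynamic} setting they are revealed one at a time in an arbitrary fixed order, and each must be split irrevocably when revealed. A policy knows the allocation and the demand distributions, and it may be randomized. Let $\Pdyn$ be the supremum of the success probabilities of such policies. Let $\Peq$ be the success probability of \emph{equal splitting}, which sends $\rho_i/d$ to each node of $C_i$. Then $\Peq\le\Pdyn\le\cP$.

\subsection{The Clustering Benchmark}
A cluster can serve its objects exactly when their total demand is at most $md$, and equal splitting then works. For the clustering design, all three metrics are thus equal to
\begin{equation}
\Pcl=F_b(md)^{n/d}.
\label{eq:Pcl}
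\end{equation}
We take \eqref{eq:Pcl} as the definition of $\Pcl$ also when $d\nmid n$.

\begin{lemma}
\label{lm:equal}
For any i.i.d.\ demands and any balanced $d$-choice allocation, $\Peq\le\Pcl$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:equal}.
\end{proof}

\begin{remark}
\label{rem:scan}
The scan statistic lower bound for cyclic design in \cite{AS23} is the probability that every $d$ cyclically consecutive demands sum to at most $md$. This is $\Peq$ for that design. The lower bound given there for block design is no larger. By Lemma~\ref{lm:equal}, both are at most $\Pcl$.
\closeremark
\end{remark}

\section{Storage with Replication}
\label{sec:replication}
To compare a general allocation with clustering, we let each node simulate a cluster that holds its own objects. The node generates \emph{virtual demands} for these objects, conditioned on their sum being at most $md$. If each real demand is at most the average of its $d$ virtual copies, then every node meets its threshold. The task is to make this event likely enough.

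\subsection{Transport Interlude}
\label{subsec:transport}
We describe the construction abstractly, since we apply it to three different set systems. Let $N_1,\dots,N_n\subseteq[k]$, and suppose that $C_i=\{j: i\in N_j\}$ has $d$ elements for every $i$. Let $X_1,\dots,X_k$ be independent real random variables with log-concave distribution functions. Write $X_i=Q_i(U_i)$, where $U$ is uniform on $(0,1)^k$ and
\[
Q_i(u)=\min\{x:\Prob{X_i\le x}\ge u\}.
\]
Let $w_j:\R^{N_j}\to[0,1]$ be Borel and non-increasing in each coordinate, with $Z_j=\E[w_j(X_{N_j})]>0$. Fix an order $\prec$ on $[k]$.

For $i\in N_j$, let $v=(v_l)_{l\in N_j,\,l\prec i}$ list values of the earlier coordinates of $U$ in $N_j$. Let $g_{ij}(u\mid v)$ be the result of setting these coordinates to $v$ and $U_i$ to $u$ in $w_j(X_{N_j})$, and integrating out the later coordinates. It is non-increasing in $u$. Put $G_{ij}(v)=\int_0^1g_{ij}(u\mid v)\diff u$. When $G_{ij}(v)>0$, define $q_{ij}(s\mid v)$ for $s\in(0,1)$ by
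\begin{equation}
\int_0^{q_{ij}(s\mid v)}g_{ij}(u\mid v)\diff u=s\,G_{ij}(v).
\label{eq:q}
\end{equation}
Given $t\in(0,1)^k$, define recursively in the order $\prec$
\begin{equation}
\begin{split}
V_{ij}&=q_{ij}\bigl(t_i\mid (V_{lj})_{l\in N_j,\,l\prec i}\bigr),\\
Y_{ij}&=Q_i(V_{ij}),\qquad V_i=\prod_{j\in C_i}V_{ij}^{1/d}.
\end{split}
\label{eq:V}
\end{equation}
The vector $Y_j=(Y_{ij})_{i\in N_j}$ holds the virtual values for set $j$. All sets that contain $i$ use the same quantile level $t_i$. Let $\Omega$ be the image of the map $t\mapsto V=(V_1,\dots,V_k)$, and write $Q(V)=(Q_i(V_i))_{i\in[k]}$.

Finally, let $q'_{ij}$ be the right derivative of $V_{ij}$ with respect to $t_i$, and set
\begin{equation}
\kappa_{ij}=\frac{q'_{ij}}{V_{ij}},\qquad
A_i=\frac{\frac1d\sum_{j\in C_i}\kappa_{ij}}{\prod_{j\in C_i}\kappa_{ij}^{1/d}}\ \ge1.
\label{eq:A}
\end{equation}
Expectations of these quantities are taken with $t=T$ uniform on $(0,1)^k$.

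\begin{lemma}
\label{lm:transport}
The construction is well defined, and the following hold.
\begin{enumerate}
\item For every $t$, we have $w_j(Y_j)>0$ for all $j$ and $Q_i(V_i)\le\frac1d\sum_{j\in C_i}Y_{ij}$ for all $i$.
\item $V_i$ depends only on $(t_l)_{l\preceq i}$, and it is continuous and strictly increasing in $t_i$.
\item $Y_j$ has density $w_j/Z_j$ with respect to the distribution of $X_{N_j}$.
\item For every Borel function $h\ge0$ on $\R^k$,
\end{enumerate}
\begin{multline}
\E\bigl[h(X)\I{U\in\Omega}\bigr]\\
=\prod_jZ_j^{1/d}\cdot
\E\left[\frac{h(Q(V))}{\prod_jw_j(Y_j)^{1/d}}\prod_iA_i\right].
\label{eq:identity}
\end{multline}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:transport}.
\end{proof}

In each application we check that $h(Q(V))\ge\prod_jw_j(Y_j)^{1/d}$ for all $t$. Jensen's inequality then turns \eqref{eq:identity} into
\begin{equation}
\log\E[h(X)]\ge\frac1d\sum_j\log Z_j+\sum_i\E[\log A_i].
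\label{eq:gain}
\end{equation}
The last sum measures how much the sets disagree. For distinct $j,j'\in C_i$, replace $\kappa_{ij}$ and $\kappa_{ij'}$ by their average and apply the inequality of arithmetic and geometric means. This gives
\begin{equation}
\log A_i\ge\frac2d\,\delta(\kappa_{ij},\kappa_{ij'}),\quad
\delta(x,y)=\log\frac{x+y}{2\sqrt{xy}}.
\label{eq:delta}
\end{equation}
Note that $\delta(x,y)>0$ unless $x=y$.

\subsection{Demands with a Log-Concave Distribution Function}
Our first result needs neither a balanced allocation nor identically distributed demands.

\begin{theorem}
\label{thm:product}
Suppose the demands are independent and have log-concave distribution functions. Then, in any $d$-choice allocation with node thresholds $m_j$,
\begin{equation}
\cP\ge\Pdyn\ge\prod_{j=1}^n\Prob{\rho(N_j)\le m_jd}^{1/d}.
\label{eq:product}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:product}.
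\end{proof}

\begin{remark}
In this generality the hypothesis is also necessary. For one object stored on two nodes, \eqref{eq:product} reads
\[
F(m_1+m_2)\ge\sqrt{F(2m_1)F(2m_2)}.
\]
Since $F$ is right-continuous and vanishes on $(-\infty,0)$, this holds for all $m_1,m_2>0$ only if $F$ is log-concave.
\closeremark
\end{remark}

In the balanced i.i.d.\ case with a common threshold, the right side of \eqref{eq:product} is $\Pcl$. The factors $A_i$ show that each object stored outside a cluster adds a definite amount to $\log\cP$.

\begin{theorem}
\label{thm:least}
Suppose the demands are i.i.d.\ and $F$ is log-concave. Every balanced $d$-choice allocation satisfies
\begin{equation}
\Peq\le\Pcl\le\Pdyn\le\cP.
\label{eq:chain}
\end{equation}
If $b,d\ge2$ and $a_-<md/b<a_+$, then there are constants $c_1,c_2>0$, depending only on $F$, $m$, $b$ and $d$, such that every such allocation satisfies
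\begin{equation}
e^{c_1k^*}\le\cP/\Pcl\le e^{c_2k^*}.
\label{eq:stability}
\end{equation}
In particular, $\cP=\Pcl$ then holds only for the clustering design.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:least}.
\end{proof}

The conditions for \eqref{eq:stability} exclude only degenerate cases. If $b=1$ or $d=1$, every balanced allocation is a clustering design. If $md/b\le a_-$, the total capacity suffices only when every demand equals $md/b$. If $md/b\ge a_+$, equal splitting always works. In the last two cases the design has no effect.

\begin{remark}
For log-concave $F$, Theorem~\ref{thm:least} has three direct consequences.

First, \eqref{eq:chain} holds for every $m$. So when $d\mid n$, the smallest achievable maximal load is stochastically largest under clustering.

Second, clustering remains a least robust design if the demands satisfy the hypothesis only conditionally on a common factor, such as the time of day. This follows by averaging over the factor.

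Third, $F_d(md)^{1/d}$ is non-decreasing in $d$. To see this, store $d+1$ objects on $d+1$ nodes so that each node omits a different object. Then $F_{d+1}(m(d+1))\ge\cP\ge F_d(md)^{(d+1)/d}$.
\closeremark
\end{remark}

The construction also gives an upper bound. In every balanced allocation, a uniformly random set of $s$ objects has expected span
\[
\sigma(s)=n\left(1-\binom{k-b}{s}\bigg/\binom ks\right).
\]

\begin{theorem}
\label{thm:most}
Suppose the demands are i.i.d.\ and $F$ is log-concave. Every balanced $d$-choice allocation satisfies
\begin{equation}
\cP\le\Prob{\rho(I)\le m\,\sigma(|I|)\ \text{ for all }I\subseteq[k]}.
\label{eq:most}
\end{equation}
When $\binom kb\mid n$, the complete design attains this bound.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:most}.
\end{proof}

\subsection{Poisson Demands}
Suppose now that each object receives a $\mathrm{Poisson}(\mu)$ number of unit requests, and that each node can serve an integer number $m$ of them. By integrality of flows, $\cP$ is unchanged if each request must go whole to one node.

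Here $F$ is a step function, so Lemma~\ref{lm:transport} does not apply to the demands. However, the system has a dual in which the demands are constant and the node capacities are continuous random variables. The next lemma is a variant of the duality in \cite[Sec.~3]{DFM26}, and we prove it by the method of that paper.

\begin{lemma}
\label{lm:duality}
Let the demands be i.i.d.\ $\mathrm{Poisson}(\mu)$, and let $m$ be a positive integer. Let $\Gamma_1,\dots,\Gamma_n$ be independent, each a sum of $m$ independent $\mathrm{Exp}(1)$ variables. Then, for any allocation,
\begin{equation}
\cP=\E\left[\exp\Bigl(-\max_{I\subseteq[k]}\bigl(\mu|I|-\Gamma(C(I))\bigr)\Bigr)\right],
\label{eq:duality}
\end{equation}
where the maximum includes $I=\emptyset$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:duality}.
\end{proof}

We can now exchange the roles of objects and nodes, so that each object simulates the capacities of its own $d$ nodes.

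\begin{theorem}
\label{thm:poisson}
Let the demands be i.i.d.\ $\mathrm{Poisson}(\mu)$ with $\mu>0$, and let $m$ be a positive integer. Every balanced $d$-choice allocation satisfies
\begin{equation}
\cP\ge\Pcl=\left(e^{-b\mu}\sum_{r=0}^{md}\frac{(b\mu)^r}{r!}\right)^{n/d}.
\label{eq:poisson}
\end{equation}
If $b,d\ge2$, then \eqref{eq:stability} holds with constants $c_1,c_2>0$ that depend only on $\mu$, $m$, $b$ and $d$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:poisson}.
\end{proof}

\begin{remark}
Let requests for independent uniformly random objects arrive one by one, and allow earlier requests to be moved, as in cuckoo hashing. Let $R$ be the index of the first request that cannot be accommodated. Then $\cP=\sum_re^{-k\mu}\frac{(k\mu)^r}{r!}\Prob{R>r}$, so $\E[R]=k\int_0^\infty\cP\diff\mu$. When $d\mid n$, clustering is therefore the unique balanced design that minimizes $\E[R]$.

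For $m=1$ and $\mu\to\infty$, \eqref{eq:poisson} says that at least $n!\,b^n/(d!)^{n/d}$ sequences of $n$ requests can be served. This limiting case also follows from Br\`egman's bound on permanents \cite{Bregman}.

The threshold cannot be an arbitrary real number. For three objects on a cycle of three nodes, with $d=2$ and $m=1/2$, we have $e^{3\mu}\cP=1+3\mu<(1+2\mu)^{3/2}=e^{3\mu}\Pcl$.
\closeremark
\end{remark}

\subsection{On-Off Demands}
Let $k=n$, and let the demands be $\lambda\times\mathrm{Bernoulli}(p)$. We call an object \emph{active} if its demand is $\lambda$. The design can matter only if $m<\lambda\le md$. In \cite{AS23}, the reversed order of four designs is analyzed at $\lambda=md$ and observed for $\lambda$ close to $md$. The next theorem says how close $\lambda$ must be, and extends the comparison to all balanced designs.

\begin{theorem}
\label{thm:onoff}
Let $k=n$ and $d\ge2$. Let the demands be i.i.d.\ $\lambda\times\mathrm{Bernoulli}(p)$ with $m<\lambda\le md$ and $0<p<1$. Put
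\[
\psi(c)=\bigl((1-p)^c+cp(1-p)^{c-1}\bigr)^{1/c}.
\]
\begin{enumerate}
\item If $\lambda>m(d-1/2)$, every balanced $d$-choice allocation satisfies
\[
\psi(d^2-d+1)^n\le\cP\le\psi(d)^n=\Pcl.
\]
Disjoint unions of block designs attain the lower bound.
\item If $\lambda\le m(d-1/2)$, every balanced $d$-choice allocation in which any two objects share at most one node has $\cP>\Pcl$ for all sufficiently small $p$. Such allocations exist for all $n\ge2^d$.
\end{enumerate}
Hence clustering is a most robust balanced design for every $p$ and every multiple $n$ of $d$ if and only if $\lambda>m(d-1/2)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:onoff}.
\end{proof}

\begin{remark}
The chain \eqref{eq:chain} explains the two regimes. Spreading the replicas creates more distinct sums that can overflow, which lowers $\Peq$. It also lets the system steer load away from busy nodes. When $F$ is log-concave, steering always makes up the loss. When $\lambda>m(d-1/2)$, two active objects cannot share even one node. Steering is then useless, so $\cP=\Peq$ and only the loss remains.
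\closeremark
\end{remark}

\section{Conclusions}
\label{sec:conclusions}
Among balanced $d$-choice allocations with i.i.d.\ demands, clustering is the least robust whenever the demand distribution function is log-concave. The same holds for Poisson demands with an integer threshold. A heavy tail alone therefore does not favor clustering. Large on-off demands do, because they make adaptive splitting useless.

Three questions remain open. First, we have not identified the most robust design for $k=n$ and log-concave $F$, where the complete design rarely exists. In particular, we have not proved the order of the cyclic, random and block designs reported in \cite{AS23}. Second, we do not know whether Theorem~\ref{thm:poisson} extends to all integer-valued demands whose distribution function is log-concave on the integers. Third, we have not determined how the constant $c_1$ in \eqref{eq:stability} depends on $d$.

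\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:equal}}
\label{app:equal}
We use the following case of Finner's inequality \cite{Finner92}. Suppose that each event $\mathcal E_j$ is determined by the independent variables with indices in $N_j$, and that each index lies in exactly $d$ of the sets $N_j$. Then
\[
\Pr\Bigl\{\bigcap_j\mathcal E_j\Bigr\}\le\prod_j\Prob{\mathcal E_j}^{1/d}.
\]
Equal splitting succeeds exactly when all the events $\mathcal E_j=\{\rho(N_j)\le md\}$ occur. Each has probability $F_b(md)$.

\subsection{Proof of Lemma~\ref{lm:transport}}
\label{app:transport}
\noindent
\textbf{The maps $q_{ij}$:}
Fix $i$, $j$ and $v$ with $G_{ij}(v)>0$, and drop them from the notation. Since $g$ is non-increasing, $u\mapsto\int_0^ug$ is continuous and concave. It increases strictly up to $u^*=\sup\{u:g(u)>0\}$, where it reaches $G$. So \eqref{eq:q} defines a convex, strictly increasing bijection $q:(0,1)\to(0,u^*)$, and $g(q(s))>0$ for all $s$. The function $q$ is locally Lipschitz, and its right derivative is finite and positive. As $g$ has countably many discontinuities,
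\begin{equation}
q'(s)=G/g(q(s))
\label{eq:qprime}
\end{equation}
for all but countably many $s$. If $s$ is uniform, then $q(s)$ has density $g/G$. All our functions are built from Borel functions by integration, monotone inversion and limits, so they are jointly Borel in their arguments.

Now follow the recursion \eqref{eq:V} along $N_j$. At the first element, $G=Z_j>0$. At each later element, Fubini's theorem shows that $G$ equals the value $g(q(t_l))$ at the preceding element $l$, which is positive. At the last element $i$, the value $g(q(t_i))$ equals $w_j(Y_j)$. Thus the recursion is well defined and $w_j(Y_j)>0$. Moreover, the product of the ratios $g/G$ along $N_j$ telescopes to $w_j(Y_j)/Z_j$. These ratios are the successive conditional densities of the $V_{ij}$, which proves Part~3. By \eqref{eq:qprime}, we also get
\begin{equation}
\prod_{i\in N_j}q'_{ij}=\frac{Z_j}{w_j(Y_j)}\quad\text{for almost every }t.
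\label{eq:telescope}
\end{equation}

\vspace{1ex}
\noindent
\textbf{Parts 1 and 2:}
Let $H$ be the distribution function of $X_i$. Log-concavity and $H(Q_i(u))\ge u$ give
\[
H\Bigl(\frac1d\sum_{j\in C_i}Y_{ij}\Bigr)
\ge\prod_{j\in C_i}H(Y_{ij})^{1/d}\ge V_i.
\]
By the definition of $Q_i$, this is the inequality in Part~1. Part~2 holds because each $V_{ij}$ has the stated properties.

\vspace{1ex}
\noindent
\textbf{Part 4:}
Fix $(t_l)_{l\prec i}$. Then $t_i\mapsto V_i$ is strictly increasing and locally Lipschitz, and almost everywhere
\[
\frac{\partial V_i}{\partial t_i}
=V_i\cdot\frac1d\sum_{j\in C_i}\kappa_{ij}
=A_i\prod_{j\in C_i}(q'_{ij})^{1/d}.
\]
By Part~2, a point $u$ lies in $\Omega$ exactly when the equations $V_i=u_i$ can be solved one after another for $t_i\in(0,1)$, and the solution is then unique. In particular $\Omega$ is Borel. Apply the one-dimensional change of variables formula to each coordinate in turn, starting with the last. This gives
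\[
\int_\Omega h(Q(u))\diff u
=\int_{(0,1)^k}h(Q(V))\prod_i\frac{\partial V_i}{\partial t_i}\diff t.
\]
Grouping the factors $q'_{ij}$ by $j$ and using \eqref{eq:telescope} yields \eqref{eq:identity}.

\subsection{Proof of Theorem~\ref{thm:product}}
\label{app:product}
Take $X_i=\rho_i$ and $w_j(y)=\I{y(N_j)\le m_jd}$. We may assume that every $Z_j$ is positive. The virtual demands $Y_{ij}$ are non-negative. By Part~1 of Lemma~\ref{lm:transport}, $w_j(Y_j)=1$, that is, $\sum_{i\in N_j}Y_{ij}\le m_jd$.

Let $\prec$ be the order of arrival. When $\rho_i$ is revealed, the policy acts as follows.
\begin{enumerate}
\item It draws $U_i$ uniformly from $[H(\rho_i-),H(\rho_i)]$, where $H$ is the distribution function of $\rho_i$. The $U_i$ are then independent and uniform, and $\rho_i=Q_i(U_i)$ almost surely.
\item It solves $V_i=U_i$ for $t_i\in(0,1)$, using the values $t_l$ found earlier. If there is no solution, it gives up and splits this and all later demands arbitrarily.
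\item It splits $\rho_i$ so that each node $j\in C_i$ receives at most $Y_{ij}/d$. This is possible because $\rho_i=Q_i(V_i)\le\frac1d\sum_{j\in C_i}Y_{ij}$.
\end{enumerate}
These steps use no later demand. If $U\in\Omega$, the policy never gives up, and the load of node $j$ is at most $\frac1d\sum_{i\in N_j}Y_{ij}\le m_j$. Taking $h=1$ in \eqref{eq:identity} gives
\begin{equation}
\Pdyn\ge\Prob{U\in\Omega}=\prod_jZ_j^{1/d}\cdot\E\Bigl[\prod_iA_i\Bigr].
\label{eq:policy}
\end{equation}
Since $A_i\ge1$, this proves \eqref{eq:product}.

\subsection{Proof of Theorem~\ref{thm:least}}
\label{app:least}
Lemma~\ref{lm:equal} and Theorem~\ref{thm:product} give \eqref{eq:chain}. Now assume that $b,d\ge2$ and that $x_0=md/b$ lies in $(a_-,a_+)$. Then $0<F_b(md)<1$.

\vspace{1ex}
\noindent
\textbf{Upper bound:}
The allocation contains $(k-k^*)/b$ disjoint clusters, and each must serve its own objects. So $\cP\le F_b(md)^{(k-k^*)/b}$. Since $k/b=n/d$, we can take $c_2=-\frac1b\log F_b(md)$.

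\vspace{1ex}
\noindent
\textbf{Lower bound:}
By \eqref{eq:policy} and Jensen's inequality, every order $\prec$ gives
\begin{equation}
\log(\cP/\Pcl)\ge\sum_i\E[\log A_i].
\label{eq:anyorder}
\end{equation}
Let $i$ be an object outside the clusters. Its nodes do not all store the same set. So we can fix $j,j'\in C_i$ and an object $i'\in N_{j'}\setminus N_j$. Call an order \emph{good for $i$} if $i$ is the second last and $i'$ the last element of $N_j\cup N_{j'}$. This union has fewer than $2b$ elements, so a uniformly random order is good for $i$ with probability at least $1/(4b^2)$. Fix an order that is good for at least $k^*/(4b^2)$ objects, and let $i$ be one of them.

Object $i$ is last in $N_j$. Hence $g_{ij}$ takes only the values $0$ and $1$, the map $q_{ij}$ is linear, and $\kappa_{ij}=1/T_i$. Object $i$ is second last in $N_{j'}$. Hence
\[
g_{ij'}(u)=F\bigl(md-S-Q(u)\bigr),
\]
where $Q$ is the quantile function of $F$ and $S$ is the sum of the first $b-2$ coordinates of $Y_{j'}$. The variable $S$ is independent of $T_i$. By Part~3 of Lemma~\ref{lm:transport}, its distribution depends only on $F$, $b$ and $md$. The same is therefore true of
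\[
\gamma=\min\bigl(1,\ \E[\delta(\kappa_{ij},\kappa_{ij'})]\bigr).
\]

We claim that $\gamma>0$. Suppose not. Then for almost every value of $S$, the derivative of $\log q_{ij'}(s)$ is $1/s$ for almost every $s$. So $q_{ij'}$ is linear. By \eqref{eq:qprime} and monotonicity, $g_{ij'}$ is then constant on $(0,u^*)$. It is zero on $(u^*,1)$, so it takes at most three values.

On the other hand, suppose that $2a_-<md-S<2a_+$. The points $x\in(a_-,a_+)$ with $md-S-x\in(a_-,a_+)$ form a non-empty open interval. Recall from Sec.~\ref{subsec:load} that $F$ is strictly increasing on $(a_-,a_+)$. For such $x$ we thus have $Q(F(x))=x$, and
\[
g_{ij'}(F(x))=F(md-S-x)
\]
takes infinitely many values.

This case has positive probability. For $\varepsilon>0$, the box $(x_0-\varepsilon,x_0]^b$ has positive probability for $b$ independent demands, and $w_{j'}=1$ on it. So $Y_{j'}$ lies in the box with positive probability. There $2x_0\le md-S\le2x_0+b\varepsilon$, which is within $(2a_-,2a_+)$ for small $\varepsilon$. This contradiction proves the claim.

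By \eqref{eq:delta}, each object for which the order is good contributes at least $2\gamma/d$ to \eqref{eq:anyorder}. The other terms are non-negative. So we can take $c_1=\gamma/(2db^2)$.

\subsection{Proof of Theorem~\ref{thm:most}}
\label{app:most}
Assume $\cP>0$. Apply Lemma~\ref{lm:transport} to $X=\rho$ with $k!$ sets, all equal to $[k]$ and indexed by the permutations $\pi$ of $[k]$. Thus $k!$ plays the role of $d$. Let $w_\pi(y)$ indicate that $y(I)\le m\cdot\spn(\pi(I))$ for all $I$. The demands are i.i.d., so \eqref{eq:hall} gives $Z_\pi=\cP$.

Let $h$ be the indicator of the set of demand vectors in \eqref{eq:most}. By Part~1 of the lemma, every $I$ satisfies
\[
\sum_{i\in I}Q_i(V_i)\le\frac1{k!}\sum_\pi m\cdot\spn(\pi(I))=m\,\sigma(|I|).
\]
So $h(Q(V))=1$, and \eqref{eq:gain} gives $\E[h(\rho)]\ge\cP$. In the complete design, $\spn(I)$ depends only on $|I|$. It therefore equals $\sigma(|I|)$, and \eqref{eq:most} is an equality.

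\subsection{Proof of Lemma~\ref{lm:duality}}
\label{app:duality}
\noindent
\textbf{Reduction to chains:}
Let $f$ be a supermodular function on the subsets of $[k]$ with $f(\emptyset)=0$, and let $a\ge0$. Then
\begin{multline}
\I{\max_If(I)>a}\\
=\sum_{r\ge1}\ \sum_{\emptyset\ne I_1\subsetneq\dots\subsetneq I_r}(-1)^{r-1}\I{\min_sf(I_s)>a}.
\label{eq:chains}
\end{multline}
This is \cite[Prop.~3.3]{DFM26}. We include a proof for completeness.

Let $\mathcal V=\{I:f(I)>a\}$. The right side of \eqref{eq:chains} is the signed count of the non-empty chains in $\mathcal V$. If $\mathcal V$ is empty, both sides vanish. Otherwise let $I^*$ maximize $f$. For $I\in\mathcal V$,
\[
f(I\cup I^*)\ge f(I)+f(I^*)-f(I\cap I^*)\ge f(I),
\]
so $I\cup I^*\in\mathcal V$. For $J\in\mathcal V$ with $J\supseteq I^*$, let $\nu(J)$ be the signed count of the chains whose largest set $I$ has $I\cup I^*=J$. The sum of $\nu(J')$ over $J'\in\mathcal V$ with $I^*\subseteq J'\subseteq J$ is the signed count of the non-empty chains in $\mathcal V$ that consist of subsets of $J$. That count is $1$, because adding or removing $J$ pairs off all these chains except $\{J\}$. Hence $\nu(I^*)=1$, and by induction $\nu(J)=0$ for $J\ne I^*$. The total signed count is $1$, which proves \eqref{eq:chains}.

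\vspace{1ex}
\noindent
\textbf{Duality on a chain:}
Let $W\sim\mathrm{Exp}(1)$ be independent of $\Gamma$, and put
\[
f_1(I)=\rho(I)-m\cdot\spn(I),\quad f_2(I)=\mu|I|-\Gamma(C(I)).
\]
Both are supermodular, since weighted coverage functions are submodular. Fix a chain $I_1\subsetneq\dots\subsetneq I_r$, and let $M_s=m\cdot\spn(I_s)$. Let $\Pi$ be a Poisson process of rate $1$ with arrival times $\tau_1<\tau_2<\cdots$. Comparing independent increments shows that
\begin{align*}
(\rho(I_s))_s&\sim(\Pi(\mu|I_s|))_s,\\
(W+\Gamma(C(I_s)))_s&\sim(\tau_{M_s+1})_s.
\end{align*}
Since $M_s$ is an integer, the events $\Pi(\mu|I_s|)>M_s$ and $\tau_{M_s+1}<\mu|I_s|$ agree almost surely. Therefore
\[
\Pr\{\min_sf_1(I_s)>0\}=\Pr\{\min_sf_2(I_s)>W\}.
\]
Apply \eqref{eq:chains} to $f_1$ with $a=0$ and to $f_2$ with $a=W$, and take expectations. With \eqref{eq:hall}, this gives $\cP=\Pr\{\max_If_2(I)\le W\}$. The maximum is non-negative, so integrating out $W$ gives \eqref{eq:duality}.

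\subsection{Proof of Theorem~\ref{thm:poisson}}
\label{app:poisson}
\noindent
\textbf{The bound \eqref{eq:poisson}:}
Apply Lemma~\ref{lm:transport} to the variables $X_j=-\Gamma_j$ and the sets $C_1,\dots,C_k$. Each node lies in $b$ of these sets, so $b$ plays the role of $d$. In double subscripts the node now comes first. The $X_j$ have log-concave densities and hence log-concave distribution functions. Their common quantile function $Q$ is an increasing bijection from $(0,1)$ to $(-\infty,0)$. Take
\begin{align*}
w_i(y)&=\exp\bigl(-(b\mu+y(C_i))^+\bigr),\\
h(x)&=\exp\bigl(-\max_I(\mu|I|+x(C(I)))\bigr).
\end{align*}
By Lemma~\ref{lm:duality}, $\E[h(X)]=\cP$. With $W$ and $\Pi$ as above,
\[
Z_i=\Prob{W+\Gamma(C_i)\ge b\mu}=\Prob{\Pi(b\mu)\le md},
\]
which is $F_b(md)$.

Let $x=Q(V)$. Part~1 of Lemma~\ref{lm:transport} gives $x_j\le\frac1b\sum_{i\in N_j}Y_{ji}$. Every $Y_{ji}$ is negative, so dropping the terms with $i\notin I$ can only increase this sum. For every $I$ we obtain
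\begin{align*}
\mu|I|+x(C(I))
&\le\frac1b\sum_{i\in I}\Bigl(b\mu+\sum_{j\in C_i}Y_{ji}\Bigr)\\
&\le-\frac1b\sum_{i=1}^k\log w_i(Y_i).
\end{align*}
Thus $h(Q(V))\ge\prod_iw_i(Y_i)^{1/b}$. Since $k/b=n/d$, \eqref{eq:gain} shows that every order of the nodes gives
\begin{equation}
\log(\cP/\Pcl)\ge\sum_{j=1}^n\E[\log A_j]\ge0.
\label{eq:poissongain}
\end{equation}

\vspace{1ex}
\noindent
\textbf{The bounds \eqref{eq:stability}:}
The upper bound follows as in Appendix~\ref{app:least}. For the lower bound, note that $k^*d/b$ nodes lie outside the clusters. Such a node $j$ stores objects $i,i'$ with $C_i\ne C_{i'}$, since otherwise the common nodes of its $b$ objects would form a cluster. Fix such $i,i'$ and a node $j'\in C_{i'}\setminus C_i$. Call an order \emph{good for $j$} if $j'$ is the second last and $j$ the last element of $C_i\cup C_{i'}$. As before, some order is good for at least $(k^*d/b)/(4d^2)$ nodes. Fix this order and one such node $j$.

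Node $j$ is last in both $C_i$ and $C_{i'}$, so
\[
g_{ji}(u)=e^{-(\beta+Q(u))^+},\qquad g_{ji'}(u)=e^{-(\beta'+Q(u))^+}.
\]
Here $\beta=b\mu+\sum_{l\in C_i\setminus\{j\}}Y_{li}$, and $\beta'$ is defined in the same way from $i'$. The pair $(\beta,\beta')$ is independent of $T_j$.

Fix $(\beta,\beta')$, and suppose that $\kappa_{ji}=\kappa_{ji'}$ for almost every $t_j$. Then $q_{ji}$ and $q_{ji'}$ are proportional. Both map onto $(0,1)$, because $g_{ji}$ and $g_{ji'}$ are positive. So they are equal, and by \eqref{eq:q} the continuous functions $g_{ji}$ and $g_{ji'}$ are proportional. Both tend to $1$ as $u\to0$, so they are equal too. Letting $u\to1$ gives $\beta^+=(\beta')^+$.

This equality fails with positive probability. Conditioning on $(T_l)_{l\prec j'}$ fixes $\beta$, while $\beta'$ remains a strictly increasing function of $T_{j'}$. So $\beta\ne\beta'$ almost surely. Also $\Prob{\beta'>0}>0$, because $Y_{i'}$ has a positive density on the negative orthant by Part~3 of Lemma~\ref{lm:transport}. Hence $\E[\delta(\kappa_{ji},\kappa_{ji'})]>0$.

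This expectation depends only on $\mu$, $m$, $b$, $d$ and on the way $C_i$ and $C_{i'}$ overlap and interleave in the order. There are finitely many such patterns. The expectation is therefore at least some $\gamma>0$ that depends only on $\mu$, $m$, $b$ and $d$. By \eqref{eq:delta}, node $j$ contributes at least $2\gamma/b$ to \eqref{eq:poissongain}. So we can again take $c_1=\gamma/(2db^2)$.

\subsection{Proof of Theorem~\ref{thm:onoff}}
\label{app:onoff}
\noindent
\textbf{Part 1:}
Two active objects that share a node have span at most $2d-1$ and total demand $2\lambda>m(2d-1)$, so they cannot be served. If no two active objects share a node, equal splitting works because $\lambda\le md$. Hence $\cP=\Peq$, and Lemma~\ref{lm:equal} gives $\cP\le\Pcl=\psi(d)^n$.

For the lower bound, join two objects when they share a node. In this graph the closed neighborhood $D_i$ of object $i$ has at most $c=d^2-d+1$ elements. We have $\cP=(1-p)^nZ(p/(1-p))$, where $Z(x)$ is the sum of $x^{|S|}$ over the independent sets $S$. It remains to show that $Z(x)\ge(1+cx)^{n/c}$. This is the weighted form of a bound in \cite{CR14}, and we recall its short proof by the occupancy method of \cite{DJPR17}.

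Draw an independent set $S$ with probability $x^{|S|}/Z(x)$. Then
\begin{align*}
\Prob{i\in S}&=x\Prob{S\cap D_i=\emptyset}\\
&\ge x\Bigl(1-\sum_{l\in D_i}\Prob{l\in S}\Bigr).
\end{align*}
Summing over $i$ gives $\E|S|\ge x(n-c\,\E|S|)$. Since $\E|S|=xZ'(x)/Z(x)$, we get $Z'(x)/Z(x)\ge n/(1+cx)$. Integrating from $0$ proves the bound. For disjoint block designs the graph is a disjoint union of cliques of size $c$, and equality holds.

\vspace{1ex}
\noindent
\textbf{Part 2:}
Let $r=\lfloor md/\lambda\rfloor$, so that $1\le r\le d-1$. A cluster fails exactly when it has more than $r$ active objects. Hence, as $p\to0$,
\[
1-\Pcl=\frac nd\binom d{r+1}p^{r+1}+O(p^{r+2}).
\]
We have $\lambda\le m(d-r/2)$. For $r=1$ this is the hypothesis. For $r\ge2$ it follows from $\lambda\le md/2$ and $r\le d$.

Suppose any two objects share at most one node. Then any $s\le r+1$ objects have span at least
\[
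sd-\binom s2\ge s(d-r/2)\ge s\lambda/m.
\]
By the condition in \eqref{eq:hall}, the system serves every demand vector with at most $r+1$ active objects. So $1-\cP=O(p^{r+2})$, and $\cP>\Pcl$ for small $p$.

For existence, let $C_i=\{i+2^s\bmod n: 0\le s<d\}$. This allocation is balanced. The differences $2^s-2^{s'}$ with $s\ne s'$ are distinct non-zero integers of absolute value less than $2^{d-1}$. They stay distinct modulo any $n\ge2^d$, so any two objects share at most one node.

\end{document}
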